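# A Short Proof of Corrected Extended Dissipativity Conditions for Interval Type-2 Takagi-Sugeno Large-Scale Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Asadi Jokar, Zamani, Manthouri and Sarbaz proposed matrix inequalities under which decentralized state feedback makes an interval type-2 Takagi-Sugeno large-scale system stable and extended dissipative. We give a short, self-contained proof of their theorem in corrected form. One chain of inequalities handles the membership functions, and the rest follows by evaluating the given matrices on explicit vectors. Three corrections to the printed statement are needed: the inequalities must cover the combinations of sub-footprints that occur, the terminal inequality must use the unscaled output matrix, and two weights must enter through square-root factors. Scalar examples show that the statement is false if any one of these is omitted.

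**Keywords:** interval type-2 fuzzy model, large-scale system, extended dissipativity, decentralized state feedback, membership bounds.

## I. Introduction

A large-scale plant consists of coupled subsystems, each of which is usually controlled from its own state. The Takagi-Sugeno (T-S) model [1] writes a nonlinear subsystem as a convex combination of linear ones. In an interval type-2 model, the coefficients of this combination are known only to lie in a band, called the footprint of uncertainty (FOU). The task is to certify stability and performance for all admissible coefficients by finitely many matrix inequalities.

In [2], bounds on products of membership functions are brought into T-S stability conditions through slack matrices. In [3], type-2 controllers are designed under imperfect premise matching, with the FOU divided into sub-FOUs. The membership description and slack matrices used below originate there. In [4], different conditions are derived from the geometry of the set of membership values. The extended dissipativity index, which contains the $H_\infty$, $L_2$-$L_\infty$, passivity and dissipativity indexes, is introduced in [5], and it is applied to a single type-2 system in [6]. Theorem 1 of [7] treats interconnected type-2 systems. Its proof, the only one known to us, uses an S-procedure expansion, Jensen's inequality, a cross-term lemma, Schur complements, a bound on a matrix inverse, and two cases for the terminal weight.

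The contribution of this paper is a direct proof of that theorem which needs no auxiliary lemma. We keep the quadratic storage function of [7] and the classical dissipation argument [8]. The main simplification is to put the actual output of each subsystem into the test vectors. Every expression to be averaged is then affine in the data of the rules, so averaging gives identities. Choosing a test vector in place of taking a Schur complement is a standard device (see [9] for background), and our membership estimate is a rearrangement of the algebra in [3] and [7].

The statement printed in [7] is false if taken literally. We prove it with the three corrections named in the abstract, for the same class of plants and all the performance indexes, and we show that none of the corrections can be dropped. Purely notational repairs are listed in the appendix.

Section II describes the system. Section III contains the theorem and its proof, Section IV gives the counterexamples, and Section V concludes.

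## II. Problem Formulation

We write $Q[v]=v^TQv$ and $\mathrm{He}(Q)=Q+Q^T$. The norm $|\cdot|$ is Euclidean, and $(u,v)$ is a stacked column vector. There are $N$ subsystems, each with plant rules $l=1,\dots,p$ and controller rules $j=1,\dots,c$.

***Plant rule $l$ of subsystem $i$:***

**IF** each premise variable $\varsigma_{i\alpha}$ is $F^l_{i\alpha}$, **THEN**

$$\dot x_i=A_{il}x_i+B_{il}u_i+D_{1il}\omega_i+\sum_{k\ne i}\bar A_{ikl}x_k. \tag{1}$$

Here $x_i\in\mathbf R^n$ is the state, $u_i$ is the input, and $\omega_i\in L_2[0,\infty)$ is the disturbance. After type reduction, the rules have uncertain grades with

$$\tilde w_{il}\ge0,\qquad \sum_l\tilde w_{il}=1. \tag{2}$$

***Controller of subsystem $i$:***

$$u_i=\sum_j\tilde m_{ij}G_{ij}x_i,\qquad \tilde m_{ij}\ge0,\qquad\sum_j\tilde m_{ij}=1. \tag{3}$$

No relation between the two families of grades is assumed. The products $h_{ilj}=\tilde w_{il}\tilde m_{ij}$ are nonnegative and satisfy $\sum_{l,j}h_{ilj}=1$. The closed loop and its output are

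$$\dot x_i=\sum_{l,j}h_{ilj}\big((A_{il}+B_{il}G_{ij})x_i+D_{1il}\omega_i\big)+\sum_{k\ne i}f_{ik},\qquad f_{ik}=\sum_{l,j}h_{ilj}\bar A_{ikl}x_k, \tag{4}$$

$$z_i=\sum_{l,j}h_{ilj}\,y_{il},\qquad y_{il}=C_{il}x_i+D_{2il}\omega_i. \tag{5}$$

Solutions are locally absolutely continuous, and the grades are measurable along them. The couplings are bounded by constant matrices $\tilde A_{ik}$ in the sense that

$$|f_{ik}|\le|\tilde A_{ik}x_k|. \tag{6}$$

This includes the norm bound of [7], for which $\tilde A_{ik}=a_{ik}I$ with $a_{ik}\ge\|\sum_{l,j}h_{ilj}\bar A_{ikl}\|$.

The sub-FOUs carry finitely many labels $s$. Their lower and upper membership functions interpolate given constants:

$$\underline h_{iljs}=\sum_\nu\lambda_{i\nu s}(x_i)\,\underline\delta_{ilj\nu s},\qquad \overline h_{iljs}=\sum_\nu\lambda_{i\nu s}(x_i)\,\overline\delta_{ilj\nu s}, \tag{7}$$

where $\lambda_{i\nu s}\ge0$ and $\sum_\nu\lambda_{i\nu s}=1$. The finite index $\nu$ abbreviates the cell and corner index $(k,i_1,\dots,i_n)$ of [7], and $\lambda_{i\nu s}$ is the corresponding product of interpolation functions. For each $i$ and at each time, we require a label $s$ such that

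$$\underline h_{iljs}\le h_{ilj}\le\overline h_{iljs}\qquad\text{for all } l,j. \tag{8}$$

In [7], different pairs $(l,j)$ may have different labels. Remark 2 reduces that situation to (8) by using each combination of labels as a new label.

## III. Main Result

Let the weights $\phi_i,\psi_{1i},\psi_{2i},\psi_{3i}$ satisfy Assumption 1 in the appendix. Choose factors with $R_i^TR_i=-\psi_{1i}$ and $S_i^TS_i=\phi_i$. Fix scalars $0<\tau_0\le\tau_i$ and put $\mu=(N-1)/\tau_0$. For matrices $X_i$ and $N_{ij}$, define

$$E_{ilj}=\mathrm{He}(A_{il}X_i+B_{il}N_{ij})+\mu\sum_{k\ne i}X_i\tilde A_{ki}^T\tilde A_{ki}X_i+\tau_iI,$$

$$\Pi_{ilj}=\begin{bmatrix}E_{ilj}&D_{1il}-X_iC_{il}^T\psi_{2i}\\ *&-\mathrm{He}(D_{2il}^T\psi_{2i})-\psi_{3i}\end{bmatrix},\qquad Y_{il}=\begin{bmatrix}C_{il}X_i&D_{2il}\end{bmatrix},$$

$$\Omega_{ilj}=\begin{bmatrix}\Pi_{ilj}&Y_{il}^TR_i^T\\ *&-I\end{bmatrix},\qquad \widetilde\Omega_{ilj}=\Pi_{ilj}-Y_{il}^T\psi_{1i}Y_{il}.$$

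Both $\Omega$ and $\widetilde\Omega$ appear in the statement in [7], so we cover both. Conditions (9)–(13) are numbered as they are there.

**Theorem 1.** Consider the system (4)–(5) under (6)–(8) and Assumption 1. Suppose that there are symmetric matrices $X_i>0$, $M_i$, $W_{iljs}$ and matrices $N_{ij}$ such that, for all indices,

$$W_{iljs}>0, \tag{9}$$

$$U_{iljs}:=\Omega_{ilj}+W_{iljs}+M_i>0, \tag{10}$$

$$L_{i\nu s}:=\sum_{l,j}\big(\overline\delta_{ilj\nu s}U_{iljs}-\underline\delta_{ilj\nu s}W_{iljs}\big)-M_i<0. \tag{11}$$

Then the gains $G_{ij}=N_{ij}X_i^{-1}$ make the closed loop with $\omega=0$ globally exponentially stable.

Suppose in addition that all $\phi_i$ vanish, or that there are symmetric matrices $K_i$ with

$$\Theta_{2il}:=\begin{bmatrix}-K_i&C_{il}^TS_i^T\\ *&-I\end{bmatrix}<0, \tag{12}$$

$$\Theta_{1i}:=\begin{bmatrix}-X_i&X_i\\ *&K_i-2I\end{bmatrix}<0. \tag{13}$$

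Then the closed loop is extended dissipative in the sense of Definition 1, with $\rho=-\sum_iX_i^{-1}[x_i(0)]$. In particular, $\rho=0$ for zero initial state.

The same conclusions hold if $\widetilde\Omega_{ilj}$ replaces $\Omega_{ilj}$ in (10)–(11).

**Proof.** Put

$$g_i=X_i^{-1}x_i,\qquad V_i=X_i^{-1}[x_i]=X_i[g_i],\qquad V=\sum_iV_i,$$

and let $J=\sum_iJ_i$, where $J_i=\psi_{1i}[z_i]+2z_i^T\psi_{2i}\omega_i+\psi_{3i}[\omega_i]$. Choose $\varepsilon>0$ such that the finitely many matrices $L_{i\nu s}$ are all at most $-\varepsilon I$.

*Step 1: the membership functions.* Take $s$ as in (8). Using in turn $\sum_{l,j}h_{ilj}=1$, the positivity of $U$ and $W$, and (7), we get

$$\begin{aligned}\sum_{l,j}h_{ilj}\Omega_{ilj}&=\sum_{l,j}\big(h_{ilj}U_{iljs}-h_{ilj}W_{iljs}\big)-M_i\\&\le\sum_{l,j}\big(\overline h_{iljs}U_{iljs}-\underline h_{iljs}W_{iljs}\big)-M_i=\sum_\nu\lambda_{i\nu s}L_{i\nu s}\le-\varepsilon I.\end{aligned} \tag{14}$$

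*Step 2: dissipation and stability.* Let $\zeta_i=(g_i,\omega_i,R_iz_i)$. Since $X_ig_i=x_i$ and $N_{ij}g_i=G_{ij}x_i$,

$$\begin{aligned}\Omega_{ilj}[\zeta_i]={}&2g_i^T\big((A_{il}+B_{il}G_{ij})x_i+D_{1il}\omega_i\big)+\tau_i|g_i|^2+\mu\sum_{k\ne i}|\tilde A_{ki}x_i|^2\\&-2y_{il}^T\psi_{2i}\omega_i-\psi_{3i}[\omega_i]-2y_{il}^T\psi_{1i}z_i+\psi_{1i}[z_i].\end{aligned}$$

Average this with the weights $h_{ilj}$. By (4), the first term becomes $\dot V_i-2\sum_{k\ne i}g_i^Tf_{ik}$. By (5), the second line becomes $-J_i$. Summing over $i$, and exchanging $i$ and $k$ in the $\tilde A$ term, gives

$$\sum_{i,l,j}h_{ilj}\Omega_{ilj}[\zeta_i]=\dot V-J+\sum_i\Big(\tau_i|g_i|^2+\sum_{k\ne i}\big(\mu|\tilde A_{ik}x_k|^2-2g_i^Tf_{ik}\big)\Big). \tag{15}$$

By (6) and $\tau_i\ge\tau_0$, the $i$th term of the last sum is at least $\sum_{k\ne i}\mu^{-1}|g_i-\mu f_{ik}|^2\ge0$ (an empty sum if $N=1$). Hence (14) gives, for almost every $t$,

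$$\dot V\le J-\varepsilon\sum_i|g_i|^2. \tag{16}$$

If $\omega=0$, then $J=\sum_i\psi_{1i}[z_i]\le0$. Thus $\dot V\le-\varepsilon V/\max_i\|X_i\|$, which proves global exponential stability.

*Step 3: the terminal term.* Assumption 1 gives $S_iD_{2il}=0$, so $S_iz_i=\sum_{l,j}h_{ilj}S_iC_{il}x_i$. Therefore

$$\Theta_{1i}[(g_i,x_i)]=K_i[x_i]-V_i,\qquad \sum_{l,j}h_{ilj}\Theta_{2il}[(x_i,S_iz_i)]=\phi_i[z_i]-K_i[x_i]. \tag{17}$$

Under (12)–(13), both quantities are nonpositive, and adding them gives $\phi_i[z_i]\le V_i$. This inequality is trivial if $\phi_i=0$. Integrating (16), we obtain

$$\int_0^tJ\,d\theta\ \ge\ V(t)-V(0)\ \ge\ \sum_i\phi_i[z_i(t)]+\rho,$$

which is extended dissipativity.

Finally, if the conditions are posed with $\widetilde\Omega$, then (14) holds for $\widetilde\Omega$. This still yields (16), because

$$\Omega_{ilj}[\zeta_i]=\widetilde\Omega_{ilj}[(g_i,\omega_i)]-|R_i(z_i-y_{il})|^2\le\widetilde\Omega_{ilj}[(g_i,\omega_i)].\qquad\blacksquare$$

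**Remark 1:** The two proofs compare as follows.

| Task | Proof in [7] | Present proof |
|---|---|---|
| Membership functions | S-procedure with selector and mixing functions, its (23)–(29) | The chain (14) |
| Couplings | Two lemmas, its (16)–(17) | One square for each pair $(i,k)$ |
| Supply rate | Averaging of quadratic output terms and a Schur complement, its (20)–(22) | The identity (15) |
| Terminal term | The bound $-K^{-1}\le K-2I$, Schur complements and two cases, its (33)–(39) | The two identities (17) |

The proof above uses neither parts (4) and (5) of Assumption 1 nor negativity of any individual matrix $\widetilde\Omega_{ilj}$.

**Remark 2:** Suppose that each pair $(l,j)$ has its own active label $\sigma(l,j)$, as allowed in [7]. Take as new labels the maps $\sigma$ that occur. Take as new vertices the tuples $(\nu_s)_s$, with weights $\prod_s\lambda_{i\nu_ss}$. To the pair $(l,j)$ assign the constants $\underline\delta_{ilj\nu_ss}$ and $\overline\delta_{ilj\nu_ss}$ with $s=\sigma(l,j)$.

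The new weights sum to one, and the interpolated bounds are $\underline h_{ilj\sigma(l,j)}$ and $\overline h_{ilj\sigma(l,j)}$. Thus (7)–(8) hold, and Theorem 1 applies to every membership description in [7] once (11) is imposed for these combinations. If all pairs share one label, no further inequalities are needed.

**Remark 3:** In [7], condition (12) contains $C_{il}X_i$ in place of $C_{il}$. Evaluating that version on $(g_i,S_iz_i)$ and averaging gives $\phi_i[z_i]\le K_i[g_i]$. Hence one may keep $C_{il}X_i$ in (12), provided that (13) is replaced by $K_i\le X_i$. The distinction does not affect stability or any index with $\phi=0$.

The disturbance-free result, Theorem 2 of [7], follows with the same convention on labels.

**Corollary.** Consider (4) with $\omega=0$, under (6)–(8). If (9)–(11) hold with $X_i>0$ and with $E_{ilj}$ in place of $\Omega_{ilj}$, then the gains $G_{ij}=N_{ij}X_i^{-1}$ give global exponential stability.

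**Proof.** Apply Steps 1 and 2 with $\zeta_i=g_i$ and $J=0$. $\blacksquare$

## IV. Numerical Examples

These examples show that the corrections are needed. Each consists of two identical, uncoupled scalar subsystems, so we omit the index $i$. Throughout, $\tilde A_{ik}=0$, $B=D_2=0$, $c=1$, $\tau_0=1/2$, $\tau_i=1$, $\psi_2=0$ and $\psi_3=1$.

**Example 1 (mixed labels).** Take two rules with $A_1=4$ and $A_2=-11$, and let $D_1=C=\phi=\psi_1=0$. For each rule, divide $[0,1]$ into the sub-FOUs $[(s-1)/3,\,s/3]$, $s=1,2,3$. With $X=1$,

$$\Omega_1=\mathrm{diag}(9,-1,-1),\qquad\Omega_2=\mathrm{diag}(-21,-1,-1).$$

For every $s$, choose $M=\mathrm{diag}(6,1,1)$, $W_1=I$ and $W_2=\mathrm{diag}(16,1,1)$. Then $U_1=W_2>0$, $U_2=W_1>0$, and

$$L_s=\tfrac13(W_1+W_2)-M=-\tfrac13I .$$

Conditions (12)–(13) hold with $K=1/2$. However, the constant grades $(h_1,h_2)=(5/6,1/6)$ give the unstable system $\dot x=\frac32x$. These grades are the midpoints of the third and first sub-FOUs, so they are admissible in [7]. It is therefore not enough to check (11) for equal labels when mixed labels occur.

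**Example 2 (the output matrix).** Take one rule with $h=\underline\delta=\overline\delta=1$, and let

$$A=-5,\qquad D_1=1,\qquad C=4,\qquad\phi=S=1,\qquad\psi_1=0.$$

Choose $X=1/4$, $K=3/2$, $M=0$ and $W=3I$. Then

$$L=\Omega=\begin{bmatrix}-3/2&1&0\\1&-1&0\\0&0&-1\end{bmatrix}<0,\qquad \Omega+W>0,\qquad \Theta_1=\begin{bmatrix}-1/4&1/4\\1/4&-1/2\end{bmatrix}<0.$$

The printed version of (12) also holds, since $(CX)^2=1<K$.

Start from rest and drive one subsystem by $\omega(t)=ae^{5(t-1)}$ on $[0,1]$, with $\omega=0$ afterwards. With $b=(1-e^{-10})/10$, we have $x(1)=ab$ and

$$\int_0^1J\,dt-\phi z(1)^2=a^2b\,(1-16b).$$

Since $16b>1$, this tends to $-\infty$ as $a\to\infty$. No constant $\rho$ satisfies Definition 1.

**Example 3 (the factors).** In [7], $\phi$ and $\psi_1$ are printed in the positions of $S$ and $R$. This is valid for the usual choices $\phi\in\{0,I\}$ and $\psi_1\in\{0,-I\}$, but not in general. Keep $A,D_1,X,K,M,W$ from Example 2.

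First let $C=16$, $\phi=1/16$ and $\psi_1=0$. Condition (12) with $\phi$ in place of $S$ holds, because $(\phi C)^2=1<K$. Since $\phi z^2=16x^2$, the failure in Example 2 recurs.

Next let $C=100$, $\phi=0$ and $\psi_1=-1/100$. With $\psi_1$ in place of $R$, the matrix $\Omega$ of Example 2 acquires the entries $\Omega_{13}=\Omega_{31}=-1/4$, and (9)–(13) still hold. Under $\omega=1$, however, $x\to1/5$ and $J=1-100x^2\to-3$. Truncating this input at large times gives $L_2$ disturbances for which $\int_0^tJ\,d\theta$ is unbounded below.

## V. Conclusion

The corrected stability and extended dissipativity conditions of [7] follow from one monotonicity estimate and three test vectors. The argument covers all the performance indexes together, gives exponential decay, and contains the disturbance-free result. The counterexamples show that the printed conditions should not be used without the corrections in the cases they affect.

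## VI. Appendix

**Assumption 1** ([5], [7]). For all $i$ and $l$:

1. $\phi_i$, $\psi_{1i}$ and $\psi_{3i}$ are symmetric;
2. $\psi_{1i}\le0\le\phi_i$;
3. $\phi_i=0$ or $D_{2il}=0$;
4. if $\phi_i\ne0$, then $\psi_{1i}=0$ and $\psi_{2i}=0$;
5. $D_{2il}^T\psi_{1i}D_{2il}+\mathrm{He}(D_{2il}^T\psi_{2i})+\psi_{3i}>0$.

**Definition 1** ([5], [7]). The closed loop is *extended dissipative* if each initial state admits a constant $\rho$ such that, for every $t>0$ and every $\omega\in L_2[0,\infty)$,

$$\int_0^t\sum_i\big(\psi_{1i}[z_i]+2z_i^T\psi_{2i}\omega_i+\psi_{3i}[\omega_i]\big)\,d\theta-\sum_i\phi_i[z_i(t)]\ge\rho .$$

**Notational repairs to [7].** Besides the corrections examined in Section IV, we read the printed statement as follows.

- The matrices $M_i$ and $W_{iljs}$ have the size of the matrix to which they are added, and the summand $\tau_i$ means $\tau_iI$.
- The positions and transposes of the blocks of $\Omega$ and $\widetilde\Omega$ are those obtained by expanding the supply rate. In particular, the $\psi_1$ cross term of $\widetilde\Omega$ is $-X_iC_{il}^T\psi_{1i}D_{2il}$.
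- Lower membership bounds do not exceed upper ones. This is the order used after equation (26) of [7], although the reverse is printed after its equation (7).
- The indexing of $\tilde A_{ik}$ and the relation between $\tau_0$ and $\tau_i$ are taken from the text around its equations (16)–(17).
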